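\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sn}{\mathsf{S}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\WA}{\mathrm{W}}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\begin{document}

\title{\bf An Epps--Pulley test that dominates the Cram\'er--von Mises test for normality in local Bahadur efficiency}
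\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\blfootnote{{\em Test for normality; empirical characteristic function; weight function; Bahadur efficiency; Chernoff--Savage theorem}}

\begin{abstract}
Ebner and Henze found numerically that, at six close alternatives, the Epps--Pulley test for normality compares favourably with five tests based on the empirical distribution function. We allow a general weight in the Epps--Pulley statistic and determine which of these tests can be dominated in local Bahadur efficiency at {\em all} regular close alternatives simultaneously. Up to a constant factor, exactly one weight dominates the Cram\'er--von Mises test. It is not Gaussian, and it gains strictly in every direction but one. After a cut-off at frequency $\sqrt n$, the local domination holds for exact Bahadur slopes. There is also exactly one such weight for the Kolmogorov--Smirnov test; here we obtain tests by truncation, with a loss that tends to zero uniformly in the alternative. In contrast, each of the Anderson--Darling, Watson and Watson--Darling tests has an alternative at which its local approximate efficiency exceeds that of every weight. In dimension $d$, no rotation invariant weight has local efficiency above $5/(d+4)$ against a regular alternative with independent components, and this bound is sharp.
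\end{abstract}

\section{Introduction}\label{sec:intro}
The aim of this paper is to show that a single test for normality of the Epps--Pulley type is at least as efficient as the Cram\'er--von Mises test, in the local Bahadur sense, against every regular close alternative. To fix notation, let $X_1,X_2,\ldots$ be independent observations from an absolutely continuous distribution, and let $H_0$ state that this distribution is normal with unknown parameters. Put $Y_{n,j}=(X_j-\overline X_n)/S_n$, where $\overline X_n$ is the sample mean and $S_n^2=n^{-1}\sum_{j\le n}(X_j-\overline X_n)^2$. With $\psi_n(t)=n^{-1}\sum_{j\le n}\exp(\ii tY_{n,j})$ and a measure $w$ on $(0,\infty)$, we reject $H_0$ for large values of
\begin{equation}\label{defT}
T_{n,w}=n\int_0^\infty\big|\psi_n(t)-\ee^{-t^2/2}\big|^2\,w(\dd t).
\end{equation}
Epps and Pulley \cite{EP} took $w(\dd t)=2\varphi_\beta(t)\,\dd t$, where $\varphi_\beta$ is the density of N$(0,\beta^2)$. Their test was extended to higher dimensions in \cite{BH}; see also \cite{HW}. The choice $w(\dd t)=t^{-2}\dd t$ leads to the energy test \cite{SR}. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and we use the same letter for a measure and its density.

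Milo\v{s}evi\'c, Nikitin and Obradovi\'c \cite{MNO} computed local approximate Bahadur efficiencies at six alternatives for five tests based on the empirical distribution function (EDF): Kolmogorov--Smirnov (KS), Cram\'er--von Mises (CM), Anderson--Darling (AD), Watson (W) and Watson--Darling (WD). Ebner and Henze \cite{EH} did the same for the Epps--Pulley test. They reported that, for suitable $\beta$, it beats these competitors at all or nearly all of the six alternatives. Further tables were given in \cite{MMO}, and the choice of $\beta$ had been studied in \cite{Te}. The eigenvalues that enter these efficiencies were computed in \cite{EH2}, and for Gaussian weights the whole spectrum is now known \cite{EEHOR,GPT}. As far as we know, all efficiency comparisons with the EDF tests concern finite lists of alternatives. They leave open whether the advantage of the characteristic function is a general fact or a feature of the list.

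The answer depends on the competitor. Let $G$ be the first eigenfunction of the covariance operator of the Cram\'er--von Mises statistic with estimated parameters, and put
\begin{equation}\label{defwCM}
w_{\CM}(t)=\frac{1}{\pi t^2}\cdot\frac{\int_\R\cos(tx)\,G(x)\varphi(x)\,\dd x}{\int_\R\cos(tx)\,G(x)\,\dd x},\qquad t>0.
\end{equation}
Our main result, Theorem \ref{thm:CM}, states that $w_{\CM}$ is positive and that its local Bahadur efficiency relative to the Cram\'er--von Mises test is at least one at every regular alternative. The relative efficiency equals one in a single direction, and it is unbounded. This is an analogue of the theorem of Chernoff and Savage \cite{CS} on the normal scores test and the $t$-test. No weight other than a multiple of $w_{\CM}$ dominates the Cram\'er--von Mises test; in particular, no Gaussian weight does. We also find the unique dominating weight for the KS test, which we realize only as a limit of tests, and we show that the other three tests cannot be dominated. All statements concern local Bahadur efficiency. We make no claim about power at a fixed level.

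The proof of the domination combines Schur's test \cite[Theorem 5.2]{HS} with the idea, going back to Hardy and Littlewood \cite{HL}, of majorizing a Fourier transform by a positive one. Positivity of the Epps--Pulley covariance kernel was used before by Gkoumas, Papadatos and Trevezas \cite{GPT}, who deduced that its eigenvalues are simple and alternate in parity. The passage between scores and frequencies that we use appears in \cite{EEHOR,GPT}.

Section \ref{sec:eff} defines the efficiencies and relates them to exact slopes. Section \ref{sec:eig} constructs weights with a prescribed first eigenfunction. The two positive results are proved in Section \ref{sec:dom} and the three negative ones in Section \ref{sec:neg}. Section \ref{sec:dim} treats higher dimensions, and Section \ref{sec:alt} gives the best possible efficiencies at some specific alternatives.

\section{Local Bahadur efficiency}\label{sec:eff}
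Let $\mathcal H$ be the orthogonal complement of $1,x,x^2$ in the real space $L^2(\varphi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. For $h\in\mathcal H$ put
\[
\widehat h(t)=\int_\R \ee^{\ii tx}h(x)\varphi(x)\,\dd x=\Cs h(t)+\ii\,\Sn h(t),\qquad G_h(x)=\int_{-\infty}^x h(y)\varphi(y)\,\dd y,
\]
where $\Cs h$ and $\Sn h$ are real. The monic Hermite polynomial $H_k$ has squared norm $k!$ and transform $(\ii t)^k\ee^{-t^2/2}$. By Hermite expansion and by Plancherel's theorem,
\begin{equation}\label{basic}
|\widehat h(t)|\le\min(t^3,1)\|h\|,\qquad \int_0^\infty|\widehat h(t)|^2\,\dd t\le\pi\varphi(0)\|h\|^2 .
\end{equation}
Unless stated otherwise, integrals in the frequency variables $s,t$ are over $(0,\infty)$ and integrals in $x$ are over $\R$. The letters $c,C$ denote positive constants whose values may change.

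Put
\begin{equation}\label{defe}
b_w(h)=\int|\widehat h|^2\,\dd w,\qquad \lambda(w)=\sup_{\|h\|=1}b_w(h),\qquad e(w,h)=\frac{b_w(h)}{\lambda(w)\|h\|^2}.
\end{equation}
A {\em weight} is a non-zero Borel measure $w$ on $(0,\infty)$ with $\lambda(w)<\infty$. It is {\em proper} if $\int\min(t^4,1)\,w(\dd t)<\infty$. It is {\em logarithmic} if $\int_{(0,1]}t^4\,w(\dd t)<\infty$ and $w$ has a density bounded by $C/t$ on $(1,\infty)$. By \eqref{basic}, either condition implies $\lambda(w)<\infty$. For a proper weight we use the statistic \eqref{defT}. For a logarithmic weight we use
\[
T^*_{n,w}=n\int_{(0,\sqrt n]}\big|\psi_n(t)-\ee^{-t^2/2}\big|^2\,w(\dd t).
\]

All tests considered here are affine invariant, so we may standardize the alternatives. A family of densities $f_\vartheta$ with mean $0$ and variance $1$ is {\em regular with score} $h\in\mathcal H\setminus\{0\}$ if, as $\vartheta\downarrow0$,
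\[
\int(1+x^2)\,|f_\vartheta-\varphi-\vartheta h\varphi|\,\dd x=o(\vartheta),\qquad
\KL(\vartheta):=\int f_\vartheta\log\frac{f_\vartheta}{\varphi}\,\dd x\sim\frac{\vartheta^2\|h\|^2}{2}.
\]
This covers the alternatives of \cite{EH,MNO}, for which $h$ is the image under $\Pi$ of the score before standardization. For Gaussian weights, $e(w,h)$ is the local approximate Bahadur efficiency with respect to the likelihood ratio test, as tabulated in \cite{EH}.

The local approximate efficiencies of the EDF tests are (see \cite[Section 3]{MNO})
\[
e_\bullet(h)=\frac{Q_\bullet(h)}{\lambda_\bullet\|h\|^2},\qquad\lambda_\bullet=\sup_{\|h\|=1}Q_\bullet(h),
\]
where, with $\overline G_h=\int G_h\varphi\,\dd x$,
\begin{gather*}
Q_{\KS}(h)=\sup_x G_h(x)^2,\qquad Q_{\CM}(h)=\int G_h^2\varphi\,\dd x,\qquad Q_{\AD}(h)=\int\frac{G_h^2\,\varphi}{\Phi(1-\Phi)}\,\dd x,\\
Q_{\WD}(h)=\sup_x\big(G_h(x)-\overline G_h\big)^2,\qquad Q_{\WA}(h)=\int\big(G_h-\overline G_h\big)^2\varphi\,\dd x .
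\end{gather*}
Thus $\lambda_\bullet$ is the largest eigenvalue or the maximal variance of the limit process under $H_0$. We say that $w$ {\em dominates} the test $\bullet$ if $e(w,h)\ge e_\bullet(h)$ for every $h\in\mathcal H\setminus\{0\}$.

The following auxiliary result connects these quantities with exact slopes. It uses standard large deviation arguments; for related results see \cite{Ar,Ni,NP}. If $\alpha_n$ is the exact $p$-value of a test, let $\underline c(\vartheta)$ and $\overline c(\vartheta)$ be the almost sure lower and upper limits of $-2n^{-1}\log\alpha_n$ under $f_\vartheta$. The lower and upper {\em local exact efficiencies} are
\[
\underline e=\liminf_{\vartheta\downarrow0}\frac{\underline c(\vartheta)}{2\KL(\vartheta)},\qquad
\overline e=\limsup_{\vartheta\downarrow0}\frac{\overline c(\vartheta)}{2\KL(\vartheta)}.
\]

\begin{proposition}\label{prop:exact}
Consider a regular family with score $h$.
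\begin{itemize}
\item[(a)] We have $\underline e\ge e(w,h)$ for $T_{n,w}$ if $w$ is proper, and for $T^*_{n,w}$ if $w$ is logarithmic.
\item[(b)] We have $\overline e\le e(w,h)$ for $T_{n,w}$ if $w$ is proper. Likewise, $\overline e\le e_{\CM}(h)$ for the CM test and $\overline e\le e_{\KS}(h)$ for the KS test.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Write $T_n$ for the statistic, $\lambda=\lambda(w)$, and $\PP_0$ for sampling from N$(0,1)$. We first show that, for small $a>0$,
\begin{equation}\label{LD}
\limsup_{n\to\infty}\frac1n\log\PP_0(T_n\ge na^2)\le-\frac{a^2}{2\lambda}+Ca^3 .
\end{equation}
Fix $0<\varepsilon<a/4$. The function $D_n(t)=\psi_n(t)-\ee^{-t^2/2}$ is $2$-Lipschitz and satisfies $|D_n(t)|\le\min(t^2,2)$. Hence $T_n/n\le\varepsilon^2+\int_J|D_n|^2\dd w$ for an interval $J=[\delta,R]$. Here $\delta>0$ is fixed, and $R$ is fixed in the proper case and equals $\sqrt n$ in the logarithmic case. In both cases $w(J)=O(\log n)$.

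The $2$-Lipschitz functions on $[0,R]$ that vanish at $0$ can be covered by $\exp(O(1+R/r))$ balls of radius $r$ in the supremum norm. They can therefore be covered by $\ee^{o(n)}$ balls of radius $\varepsilon$ in $L^2(J,w)$. Normalizing the centres, we obtain $\ee^{o(n)}$ non-random unit vectors $v\in L^2(J,w)$ such that $T_n\ge na^2$ implies $\re\int_JD_n\overline v\,\dd w\ge a-3\varepsilon$ for one of them. Fix such a $v$, and put
\[
\eta(x)=\re\int_J\big(\ee^{\ii tx}-(1+\ii tx)\mathbf 1\{t\le1\}\big)\overline{v(t)}\,w(\dd t),\qquad \xi=\Pi\eta .
\]
The $Y_{n,j}$ have empirical mean $0$ and empirical variance $1$, so
\[
\re\int_JD_n\overline v\,\dd w=\frac1n\sum_{j=1}^n\xi(Y_{n,j}).
\]
For $y\in\mathcal H$ we have $\langle\xi,y\rangle=\re\int_J\widehat y\,\overline v\,\dd w\le\sqrt\lambda\|y\|$, whence $\|\xi\|^2\le\lambda$.

The part of $\eta$ that comes from $t\le1$ is bounded by $Cx^2$. In the proper case the remaining part is bounded by $C$. In the logarithmic case, the inequalities of Hausdorff--Young and H\"older bound its norm in $L^k(\dd x)$, $k\ge3$, by
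\[
C\Big(\int_1^\infty w(t)^{k/(k-2)}\,\dd t\Big)^{(k-2)/(2k)}\le C\sqrt k .
\]
Thus $\E_0|\xi(X_1)|^k\le(Ck)^k$, and so
\begin{equation}\label{mgf}
\log\E_0\,\ee^{\tau\xi(X_1)}\le\frac{\lambda\tau^2}{2}+C\tau^3,\qquad0\le\tau\le\tau_0,
\end{equation}
where $C$ and $\tau_0$ depend only on $w$.

For large $n$ we also have $|\xi'(x)|\le Cn(1+|x|)$. On the event $A_n=\{|\overline X_n|+|S_n-1|\le n^{-2}\}$, the averages of $\xi(X_j)$ and of $\xi(Y_{n,j})$ therefore differ by $O(1/n)$. Under $\PP_0$ this event is independent of the $Y_{n,j}$, and its probability decays only polynomially. Consequently,
\[
\PP_0\Big(\frac1n\sum_j\xi(Y_{n,j})\ge a-3\varepsilon\Big)\le\ee^{o(n)}\,\PP_0\Big(\frac1n\sum_j\xi(X_j)\ge a-4\varepsilon\Big)
\]
uniformly in $v$. Apply Chernoff's bound with \eqref{mgf} and $\tau=a/\lambda$, sum over $v$, and let first $n\to\infty$ and then $\varepsilon\downarrow0$. This proves \eqref{LD}.

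Let $\psi^\vartheta$ be the characteristic function of $f_\vartheta$, and put $B(\vartheta)=\int|\psi^\vartheta(t)-\ee^{-t^2/2}|^2w(\dd t)$. Regularity gives, uniformly in $t$,
\begin{equation}\label{expand}
|\psi^\vartheta(t)-\ee^{-t^2/2}-\vartheta\widehat h(t)|\le o(\vartheta)\min(t^2,1).
\end{equation}
By Fatou's lemma, $\liminf_n T_n/n\ge B(\vartheta)$ almost surely under $f_\vartheta$, and $\liminf_\vartheta B(\vartheta)/\vartheta^2\ge b_w(h)$. Together with \eqref{LD}, this proves (a).

(b) If $w$ is proper, dominated convergence and \eqref{expand} give $T_n/n\to B(\vartheta)=\vartheta^2b_w(h)+o(\vartheta^2)$. Let $y\in\mathcal H$ be bounded with $\|y\|=1$. For small $\tau$, the function $(1+\tau y)\varphi$ is a standardized density. Under this density $T_n/n\to\tau^2b_w(y)$, and its Kullback--Leibler distance from $\varphi$ is $\tau^2/2+O(\tau^3)$. Stein's lemma \cite[Lemma 3.4.7]{DZ} yields
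\[
\liminf_{n\to\infty}\frac1n\log\PP_0(T_n\ge na^2)\ge-\frac{\tau^2}2+O(\tau^3)\qquad\text{if }a^2<\tau^2b_w(y).
\]
Bounded functions are dense in $\mathcal H$, so $b_w(y)$ can be made arbitrarily close to $\lambda$. Hence $\overline e\le e(w,h)$. For the two EDF tests, repeat the argument with $Q_{\CM}$ or $Q_{\KS}$ in place of $b_w$, using the square of the KS statistic.
\end{proof}

\section{Positive solutions of the eigenvalue problem}\label{sec:eig}
Put $\sigma_t=\Pi\sin(t\,\cdot)$ and $\chi_t=\Pi\cos(t\,\cdot)$, so that $\Sn h(t)=\langle h,\sigma_t\rangle$ and $\Cs h(t)=\langle h,\chi_t\rangle$. Hermite expansion gives $\langle\sigma_s,\chi_t\rangle=0$ and
\begin{align*}
K_-(s,t)&:=\langle\sigma_s,\sigma_t\rangle=\ee^{-(s^2+t^2)/2}\big(\sinh(st)-st\big),\\
K_+(s,t)&:=\langle\chi_s,\chi_t\rangle=\ee^{-(s^2+t^2)/2}\big(\cosh(st)-1-\tfrac12s^2t^2\big).
\end{align*}
These are the odd and even parts of the covariance kernel of Henze and Wagner \cite{HW}. Since $\ee^{-u}<1-u+u^2/2$ for $u>0$, we have
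\begin{equation}\label{order}
0<K_+(s,t)<K_-(s,t),\qquad s,t>0 .
\end{equation}

We use Schur's test in the following form. If $k\ge0$ is a symmetric kernel, $\nu$ is a $\sigma$-finite measure and $P>0$, then
\begin{equation}\label{schur}
\iint k(s,t)|f(s)f(t)|\,\nu(\dd s)\nu(\dd t)\le\int|f(s)|^2\,\frac{\int k(s,t)P(t)\,\nu(\dd t)}{P(s)}\,\nu(\dd s).
\end{equation}
Indeed, $2|f(s)f(t)|\le|f(s)|^2P(t)/P(s)+|f(t)|^2P(s)/P(t)$. If $k>0$ and the right-hand side of \eqref{schur} is finite, equality holds only if $|f|$ is a multiple of $P$ almost everywhere.

For a Borel measure $m$ on $(0,\infty)$, call $I(m)=\iint K_-\,\dd m\,\dd m$ its {\em energy}. A measure of finite energy is finite on compact sets. By \eqref{basic}, $\int|\widehat h(t)|\,\dd t/t\le C\|h\|$, so $\|\int_J\sigma_t\,\dd t/t\|\le C$ for each compact interval $J$. Thus every measure $m\le C\,\dd t/t$ has finite energy.

\begin{lemma}\label{lem:eig}
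Let $m\ne0$ have finite energy.
\begin{itemize}
\item[(a)] Let $f_+,f_-$ be real measurable functions with $f_+^2+f_-^2\le1$. Then $y=\int(f_+(t)\chi_t+f_-(t)\sigma_t)\,m(\dd t)$ exists in $\mathcal H$ as a limit over compact intervals, and $\|y\|^2\le I(m)$. The inequality is strict unless $f_+=0$ and $|f_-|=1$ $m$-almost everywhere.
\item[(b)] The function $g_m=\int\sigma_t\,m(\dd t)$ is odd, and $\Sn g_m=\int K_-(\cdot,t)\,m(\dd t)>0$. Moreover, $\|g_m\|^2=\int\Sn g_m\,\dd m=I(m)$.
\item[(c)] The measure $w_m=m/\Sn g_m$ is a weight with $\lambda(w_m)=1$ and $e(w_m,g_m)=1$. Every weight $w$ with $e(w,g_m)=1$ is a multiple of $w_m$.
\end{itemize}
\end{lemma}

\begin{proof}
The squared norm of the integral over a relatively compact set is the double integral of
\[
f_+(s)f_+(t)K_+(s,t)+f_-(s)f_-(t)K_-(s,t).
\]
By \eqref{order}, the modulus of this expression is at most $K_-(s,t)$, with equality only if $|f_-(s)|=|f_-(t)|=1$. Dominated convergence gives (a), and (b) follows.

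Put $P=\Sn g_m$. Then $\int K_\pm(s,t)P(t)\,w_m(\dd t)\le P(s)$. By \eqref{schur}, both $\|\int f\sigma_t\,\dd w_m\|^2$ and $\|\int f\chi_t\,\dd w_m\|^2$ are at most $\int f^2\dd w_m$ for each compactly supported $f\in L^2(w_m)$. By duality, $\int(\Sn h)^2\dd w_m$ and $\int(\Cs h)^2\dd w_m$ are at most the squared norms of the odd part and the even part of $h$, respectively. So $\lambda(w_m)\le1$. Equality holds because $b_{w_m}(g_m)=\int P\,\dd m=\|g_m\|^2$.

Now let $\lambda(w)=1$ and $e(w,g_m)=1$. The non-negative quadratic form $\|y\|^2-b_w(y)$ vanishes at $g_m$, so its bilinear form vanishes at $(g_m,\sigma_s)$. This means that
\[
\int K_-(s,t)P(t)\,w(\dd t)=P(s)=\int K_-(s,t)\,m(\dd t),\qquad s>0 .
\]
Multiply by $\ee^{s^2/2}$ and differentiate the resulting power series three times. It follows that $\int\cosh(st)\,t^3\ee^{-t^2/2}\,\nu(\dd t)$ is finite and has the same value for $\nu=Pw$ and $\nu=m$. The uniqueness theorem for moment generating functions, applied to the symmetrized measures, gives $Pw=m$.
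\end{proof}

\section{The tests of Cram\'er--von Mises and Kolmogorov--Smirnov}\label{sec:dom}
The function $G_h$ is integrable and has Fourier transform $\ii\widehat h(t)/t$, which is integrable by \eqref{basic}. Hence
\begin{equation}\label{inv}
G_h(x)=\frac1\pi\int\big(\Cs h(t)\sin(tx)-\Sn h(t)\cos(tx)\big)\frac{\dd t}{t}.
\end{equation}
Define three kernels by
\[
(L_0,L_1,L_2)(s,t)=\frac{\ee^{-(s^2+t^2)/2}}{\pi^2st}\,\big(\cosh(st)-1,\ \sinh(st),\ \cosh(st)\big).
\]
They satisfy $0<L_0<L_1<L_2\le(\pi^2st)^{-1}$. For a kernel $L$ we write $Lf(s)=\int L(s,t)f(t)\,\dd t$ and $L[f]=\int f\,Lf\,\dd s$. From \eqref{inv},
\begin{equation}\label{forms}
Q_{\CM}(h)=L_2[\Sn h]+L_1[\Cs h],\qquad Q_{\WA}(h)=L_0[\Sn h]+L_1[\Cs h].
\end{equation}

Two auxiliary scores will be useful. First, there is an odd $g_*\in\mathcal H$ with $\Sn g_*(t)=t^3\ee^{-t^2/4}$, namely a multiple of $(\ee^{-x^2})'''/\varphi(x)$. Second, let $f\neq0$ be the third derivative of a smooth function with compact support, and put
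\begin{equation}\label{transl}
h_a(x)=f(x-a)/\varphi(x),\qquad a\ge0 .
\end{equation}
Then $h_a\in\mathcal H$ and $|\widehat h_a|=|\widehat h_0|$, and $G_{h_a}=G_{h_0}(\cdot-a)$ has compact support.

Recall from \cite{MNO,St} that the covariance operator of the CM statistic acts on $L^2(\varphi)$ and has the kernel
\[
\Phi(\min(x,y))-\Phi(x)\Phi(y)-\big(1+\tfrac12xy\big)\varphi(x)\varphi(y).
\]

\begin{theorem}\label{thm:CM}
The largest eigenvalue of this operator is simple. If $G$ is a corresponding eigenfunction, then $w_{\CM}$ in \eqref{defwCM} is well defined and positive, and the following statements hold.
\begin{itemize}
\item[(a)] For every $h\in\mathcal H\setminus\{0\}$,
\[
e(w_{\CM},h)\ge e_{\CM}(h),
\]
with equality if and only if $G_h$ is a multiple of $G$. The ratio of the two sides is unbounded.
\item[(b)] Every weight that dominates the CM test is a multiple of $w_{\CM}$.
\item[(c)] We have $w_{\CM}(t)\sim c\,t^{-4}$ as $t\downarrow0$ and $w_{\CM}(t)=O(1/t)$ as $t\to\infty$. Thus $w_{\CM}$ is logarithmic.
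\item[(d)] For every regular family, with score $h$ say, the lower local exact efficiency of $T^*_{n,w_{\CM}}$ is at least the upper local exact efficiency of the CM test. It is strictly larger unless $G_h$ is a multiple of $G$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $\mathcal B:\mathcal H\to L^2(\varphi)$, $\mathcal Bh=G_h$, is a Hilbert--Schmidt operator, and the covariance operator is $\mathcal B\mathcal B^*$. Put $\mathcal A=\mathcal B^*\mathcal B$. Its quadratic form is $Q_{\CM}$, and its largest eigenvalue is $\lambda=\lambda_{\CM}$. Testing $\mathcal Ah$ against $\sigma_s$ and $\chi_s$ and using \eqref{forms}, we get
\begin{equation}\label{action}
\Sn(\mathcal Ah)=K_-L_2\,\Sn h,\qquad\Cs(\mathcal Ah)=K_+L_1\,\Cs h .
\end{equation}
Say that $g$ {\em majorizes} $y$ if $g$ is odd and $\max(|\Sn y|,|\Cs y|)\le\Sn g$. In this case $Q_{\CM}(y)\le2Q_{\CM}(g)$, and $\mathcal Ag$ majorizes $\mathcal Ay$ by \eqref{order} and \eqref{action}.

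Choose a polynomial $y\in\mathcal H$ that is not orthogonal to the eigenspace of $\lambda$, and scale it so that $g_*$ majorizes it. As $k\to\infty$, $\lambda^{-k}\mathcal A^k$ converges to the projection onto this eigenspace. Hence the projection $g$ of $g_*$ majorizes the projection of $y$, which is not zero. So $g$ is an odd eigenfunction, and $P=\Sn g$ is non-negative and not identically zero. By \eqref{action},
\begin{equation}\label{eigP}
\lambda P=K_-L_2P,
\end{equation}
and therefore $P>0$. Define
\[
w(t)=\frac{L_2P(t)}{P(t)} .
\]
The measure $m(\dd t)=L_2P(t)\,\dd t$ is at most $C\,\dd t/t$, and \eqref{eigP} says that $g_m=\lambda g$. Thus $w=\lambda w_m$, and Lemma \ref{lem:eig}(c) gives
\begin{equation}\label{same}
\lambda(w)=\lambda_{\CM}.
\end{equation}

(a) By \eqref{forms}, the inequality $L_1<L_2$ and \eqref{schur},
\[
Q_{\CM}(h)\le L_2\big[\,|\widehat h|\,\big]\le\int|\widehat h|^2\,\frac{L_2P}{P}\,\dd t=b_w(h).
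\]
In view of \eqref{same}, this is the inequality $e_{\CM}(h)\le e(w,h)$. Equality in the first step requires that $\Cs h=0$ and that $\Sn h$ does not change sign. Equality in the second requires $|\widehat h|$ to be a multiple of $P$. So equality holds exactly for the multiples of $g$.

Every eigenfunction $h$ of $\mathcal A$ for $\lambda$ satisfies $1=e_{\CM}(h)\le e(w,h)\le1$. Hence $\lambda$ is simple, and we may take $G=G_g$. By \eqref{inv},
\[
\int\cos(tx)G(x)\,\dd x=-\frac{P(t)}t,\qquad\int\cos(tx)G(x)\varphi(x)\,\dd x=-\pi t\,L_2P(t),
\]
so that $w=w_{\CM}$. For the scores \eqref{transl}, $b_w(h_a)$ is a positive constant, while $Q_{\CM}(h_a)\to0$ as $a\to\infty$. The ratio is therefore unbounded.

(b) A dominating weight has efficiency one at $g$. Apply Lemma \ref{lem:eig}(c).

(c) As $t\downarrow0$, $tL_2P(t)$ has a positive finite limit, and by \eqref{eigP} so has $P(t)/t^3$. This proves the first claim.

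For the second claim, put $p(t)=P(|t|)/|t|$, which is a bounded function on $\R$. Let $u_0=p$ and $u_j=p*\varphi_{\sqrt j}$ for $j\ge1$. Then $tL_2P(t)$ is a constant multiple of $u_1(t)$. So $w(t)=c\,u_1(t)/(t^2u_0(t))$, and we have to prove
\begin{equation}\label{goal}
u_1(t)\le C\,t\,u_0(t)\qquad\text{for large }t.
\end{equation}
With a constant $\kappa>0$, equation \eqref{eigP} becomes
\begin{equation}\label{conv}
t\,u_0(t)=\kappa\int\varphi(t-s)\,\frac{\rho(st)}{s}\,u_1(s)\,\dd s,\qquad\rho(z)=1-\ee^{-2z}-2z\ee^{-z}.
\end{equation}
The function $\rho$ is positive and increasing on $(0,\infty)$, and $\rho(z)\le2z$.

{\em Step 1: localization.} Restricting the integral in \eqref{conv} to $|s-t|\le1$ gives
\[
p(t)\ge c\,t^{-2}\int_{t-2}^{t+2}p(s)\,\dd s,\qquad t\ge3 .
\]
Let $M(r)$ be the integral of $p$ over $[r-\frac12,r+\frac12]$. Then $M(r)\le Cr^2p(r)$ and $M(r')\le Cr^2M(r)$ whenever $r\ge4$ and $|r-r'|\le1$. By iteration, for large $t$,
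\begin{equation}\label{apriori}
M(s)\le p(t)\,t^{C(1+|s-t|)}
\end{equation}
for all $s\in[4,2t]$. The case $s=4$ shows that $p(t)\ge t^{-Ct}$. Since $M$ is bounded and $|s-t|\ge t/2$ outside $[4,2t]$, \eqref{apriori} holds for all $s\in\R$ with a larger $C$.

Convolving \eqref{apriori} with $\varphi$ and $\varphi_{\sqrt2}$, we see that for $j=0,1,2$ the integral of $u_j$ over $[s-\frac12,s+\frac12]$ is at most $p(t)\exp(C|s-t|\log t+C\log^2t)$. On the other hand, $\varphi_{\sqrt i}(z)\le\exp(-z^2/(6\log t))$ if $1\le i\le3\log t$. Summing over unit intervals, we obtain for large $t$
\begin{equation}\label{tail}
\int_{\{s\in\R:\,|s-t|>\sqrt t\}}\varphi_{\sqrt i}(t-s)\,u_j(s)\,\dd s\le\ee^{-\sqrt t}\,u_0(t),\qquad j\le2,\quad1\le i\le3\log t .
\end{equation}

{\em Step 2: a recursion.} We have $\rho(st)/s=t^{-1}(1+O(t^{-1/2}))$ for $|s-t|\le\sqrt t$, and $\rho(st)/s\le2t$ for all $s>0$. So \eqref{conv} and \eqref{tail} give
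\[
\kappa\,u_2(t)=t^2u_0(t)\big(1+O(t^{-1/2})\big).
\]
Apply this relation at all points $s$ with $|s-t|\le\sqrt t$, integrate against $\varphi_{\sqrt i}(t-s)$, and use \eqref{tail} again. Uniformly in $0\le i\le3\log t$, the result is
\[
\kappa\,u_{i+2}(t)=t^2u_i(t)\big(1+O(t^{-1/2})\big)+O\big(t^2\ee^{-\sqrt t}u_0(t)\big).
\]
In proving \eqref{goal} at a given large $t$, we may assume $u_1(t)\ge u_0(t)$. By induction, $u_i(t)\ge u_0(t)$ for all $i\le3\log t$. The last term can then be absorbed, and
\begin{equation}\label{rec}
\kappa\,u_{i+2}(t)=t^2u_i(t)\big(1+O(t^{-1/2})\big),\qquad0\le i\le3\log t .
\end{equation}

{\em Step 3: interpolation.} Let $N=\lceil\log t\rceil$. By \eqref{rec}, $u_1(t)/u_0(t)\le2u_{2N+1}(t)/u_{2N}(t)$. By H\"older's inequality,
\[
\sqrt{2\pi j}\;u_j(t)=\int_\R\ee^{-(t-s)^2/(2j)}p(s)\,\dd s
\]
is a log-convex function of $1/j$. With $\gamma=(N+1)/(2N+1)$ we have $\frac1{2N+1}=\frac{1-\gamma}{2N}+\frac\gamma{2N+2}$. Hence, using \eqref{rec} once more,
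\[
\frac{u_{2N+1}(t)}{u_{2N}(t)}\le2\Big(\frac{u_{2N+2}(t)}{u_{2N}(t)}\Big)^{\gamma}\le C\,t^{2\gamma}=C\,t^{1+1/(2N+1)}\le C\sqrt{\ee}\,t .
\]
This proves \eqref{goal}.

(d) Combine (a) and (c) with Proposition \ref{prop:exact}.
\end{proof}

For the Kolmogorov--Smirnov test the dominating weight is elementary. It tends to a positive constant at infinity, so Proposition \ref{prop:exact} applies only to its truncations.

\begin{theorem}\label{thm:KS}
Up to a constant factor, exactly one weight dominates the KS test, namely
\[
w_{\KS}(t)=\frac{\ee^{t^2/2}}{t\int_0^t(\ee^{s^2/2}-1)\,\dd s}.
\]
For each $R>0$, its restriction $w_{\KS}^R$ to $(0,R]$ is proper, and
\[
e(w^R_{\KS},h)^{1/2}\ge e_{\KS}(h)^{1/2}-1.2\,R^{-1/2}\qquad\text{for all }h\in\mathcal H\setminus\{0\}.
\]
\end{theorem}

\begin{proof}
Let $m(\dd t)=\dd t/(\pi t)$. By \eqref{inv}, $\langle g_m,h\rangle=-G_h(0)$. So $g_m=\Pi\mathbf 1_{(0,\infty)}$ and $I(m)=\frac14-\frac1{2\pi}$. The derivative of $\ee^{t^2/2}\Sn g_m(t)$ is
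\[
\frac1\pi\int(\cosh(st)-1)\,\ee^{-s^2/2}\,\dd s=\frac{\ee^{t^2/2}-1}{\sqrt{2\pi}},
\]
and therefore $w_m=\sqrt{2/\pi}\,w_{\KS}$. By \eqref{inv} and the Cauchy--Schwarz inequality,
\[
Q_{\KS}(h)\le\Big(\int|\widehat h|\,\dd m\Big)^2\le\int\Sn g_m\,\dd m\int\frac{|\widehat h|^2}{\Sn g_m}\,\dd m=I(m)\,b_{w_m}(h)\le I(m)\|h\|^2 .
\]
Equality holds throughout for $h=g_m$. Hence $\lambda_{\KS}=I(m)$, $e_{\KS}(g_m)=1$, and $w_m$ dominates the KS test. Uniqueness follows from Lemma \ref{lem:eig}(c).

Since $w_{\KS}(t)\sim6t^{-4}$ as $t\downarrow0$, the restriction $w_m^R$ of $w_m$ to $(0,R]$ is proper. Split $\int|\widehat h|\,\dd m$ at $R$ and apply the Cauchy--Schwarz inequality to each part, using \eqref{basic} for the second. This gives
\[
Q_{\KS}(h)^{1/2}\le\big(I(m)\,b_{w_m^R}(h)\big)^{1/2}+\Big(\frac{\varphi(0)}{\pi R}\Big)^{1/2}\|h\| .
\]
It remains to note that $\lambda(w_m^R)\le1$ and $\varphi(0)/(\pi I(m))<1.4<1.2^2$.
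\end{proof}

\section{The tests of Anderson--Darling, Watson and Watson--Darling}\label{sec:neg}
The remaining tests cannot be matched everywhere, even if the weight may depend on the alternative. The reason is that $b_w(h)$ does not depend on the phase of $\widehat h$.

\begin{theorem}\label{thm:neg}
For each $\bullet\in\{\AD,\WA,\WD\}$ there is a score $h\in\mathcal H\setminus\{0\}$ with
\[
\sup_w e(w,h)<e_\bullet(h),
\]
where the supremum is over all weights. For the AD test, the ratio of the two sides can be made arbitrarily small.
\end{theorem}

\begin{proof}
For the scores \eqref{transl} we have $b_w(h_a)=b_w(h_0)\le\lambda(w)\|h_0\|^2$ for every $w$. Since $\varphi/(\Phi(1-\Phi))$ tends to infinity, $Q_{\AD}(h_a)\to\infty$ as $a\to\infty$. This settles the AD test.

Now let $\bullet$ be W or WD. For a complex function $z$ with $\int|z|\,\dd t/t<\infty$, define $G_z$ by \eqref{inv} with $\re z$ and $\im z$ in place of $\Cs h$ and $\Sn h$. Define $Q_\bullet(z)$ from $G_z$ as in Section \ref{sec:eff}. This functional is continuous on $L^1(\dd t/t)$. We claim that it suffices to find $g\in\mathcal H$ and a continuous $z$ such that
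\begin{equation}\label{phase}
|z|\le|\widehat g|,\qquad Q_\bullet(z)>\lambda_\bullet\|g\|^2 .
\end{equation}
Indeed, after multiplication by a cut-off function we may assume that $z$ has compact support in $(0,\infty)$. The transforms of the polynomials in $\mathcal H$ are the functions $\ee^{-t^2/2}(t^4A(t^2)+\ii t^3B(t^2))$ with real polynomials $A$ and $B$. For each $c>0$, the functions $A(u)\ee^{-cu}$ are dense in $C_0[0,\infty)$. Approximate $t^{-4}\ee^{3t^2/8}\re z$ uniformly by $A(t^2)\ee^{-t^2/8}$, and $t^{-3}\ee^{t^2/4}\im z$ by $B(t^2)\ee^{-t^2/4}$. For each $\varepsilon>0$ this gives a polynomial $h\in\mathcal H$ with $|\widehat h-z|\le\varepsilon\,\Sn g_*$. By Minkowski's inequality,
\[
b_w(h)\le\lambda(w)\big(\|g\|+\varepsilon\|g_*\|\big)^2\qquad\text{for every }w,
\]
whereas $Q_\bullet(h)\to Q_\bullet(z)$ as $\varepsilon\to0$. The claim follows.

{\em The Watson test.} The compact form $Q_{\WA}$ splits according to parity, so it has a maximizer $y$ with $\|y\|=1$ that is odd or even. By \eqref{forms}, in these two cases,
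\[
\lambda_{\WA}\,y=\int L_0\Sn y(t)\,\sigma_t\,\dd t\qquad\text{or}\qquad\lambda_{\WA}\,y=\int L_1\Cs y(t)\,\chi_t\,\dd t .
\]
Put $z_1=|\widehat y|$ and $m(\dd t)=L_1z_1(t)\,\dd t$. Since $L_0<L_1$, Lemma \ref{lem:eig}(a) gives $\lambda_{\WA}^2<I(m)$ in both cases. Put $z_2=\Sn g_m=|\widehat g_m|$. For real $z$ we have $L_1[z]=Q_{\WA}(z)\ge0$, so the Cauchy--Schwarz inequality yields
\[
Q_{\WA}(z_1)\,Q_{\WA}(z_2)\ge\Big(\int z_2\,L_1z_1\,\dd t\Big)^2=I(m)^2>\lambda_{\WA}\|y\|^2\cdot\lambda_{\WA}\|g_m\|^2 .
\]
Hence \eqref{phase} holds for $(g,z)=(y,z_1)$ or for $(g,z)=(g_m,z_2)$.

{\em The Watson--Darling test.} Consider the linear functional
\[
h\mapsto G_h(x)-\overline G_h=\frac1\pi\int\Big(\Cs h(t)\sin(tx)-\Sn h(t)\big(\cos(tx)-\ee^{-t^2/2}\big)\Big)\frac{\dd t}t .
\]
It is represented by $\Pi(\mathbf 1_{(-\infty,x]}+\Phi)$, so its squared norm is
\[
v(x)=\frac1{12}-\Big(\varphi(x)-\frac1{2\sqrt\pi}\Big)^2-\frac{x^2\varphi(x)^2}2 .
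\]
We have $\lambda_{\WD}=\sup_xv(x)$, and the supremum is attained because $v(0)>v(\pm\infty)$. Put $m_x(\dd t)=|\ee^{\ii tx}-\ee^{-t^2/2}|\,\dd t/(\pi t)$. By Lemma \ref{lem:eig}(a), $v(x)<I(m_x)$ for $x\ne0$, and $v(0)\le I(m_0)<I(m_1)$. So there is an $x$ with $I(m_x)>\lambda_{\WD}$. Take $g=g_{m_x}$ and
\[
z(t)=\Sn g(t)\,\frac{\sin(tx)-\ii\big(\cos(tx)-\ee^{-t^2/2}\big)}{|\ee^{\ii tx}-\ee^{-t^2/2}|}.
\]
Then $Q_{\WD}(z)\ge(\int\Sn g\,\dd m_x)^2=I(m_x)\|g\|^2$, which proves \eqref{phase}.
\end{proof}

The functions $h\mapsto e(w,h)$ are equicontinuous in $w$, and each $e_\bullet$ is continuous. The scores in Theorem \ref{thm:neg} may therefore be taken bounded, and then they belong to the regular families $(1+\vartheta h)\varphi$. For the same reason, a weight dominates a test as soon as it is at least as efficient along every regular family.

\section{Higher dimensions}\label{sec:dim}
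In dimension $d$, the residuals are standardized with the sample covariance matrix, and a rotation invariant weight gives the affine invariant statistic
\[
n\int_0^\infty\E_U\big|\psi_n(rU)-\ee^{-r^2/2}\big|^2\,w(\dd r),
\]
where $U$ is uniform on the unit sphere. This class contains the BHEP tests \cite{BH,HW} and the energy test \cite{SR}. Let $\mathcal H_d$ be the orthogonal complement of the polynomials of degree at most two in $L^2(\mathrm N(0,I_d))$. For $h\in\mathcal H_d$ define $\widehat h$ as before, put $b_w(h)=\int\E|\widehat h(rU)|^2w(\dd r)$, and define $\lambda(w)$ and $e(w,h)$ by \eqref{defe}. The proof of Proposition \ref{prop:exact}(b) does not use $d=1$, so for proper $w$ the local exact efficiency is at most $e(w,h)$.

A regular alternative with independent components has a score of the form
\begin{equation}\label{add}
h(x)=h^{(1)}(x_1)+\dots+h^{(d)}(x_d),\qquad h^{(l)}\in\mathcal H .
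\end{equation}

\begin{theorem}\label{thm:dim}
Let $d\ge2$. For every $h\neq0$ of the form \eqref{add} and every $w$ with $0<\lambda(w)<\infty$,
\[
e(w,h)\le\frac5{d+4}.
\]
For $h(x)=H_3(x_1)$, the supremum of $e(w,h)$ over proper weights equals $5/(d+4)$.
\end{theorem}

\begin{proof}
By continuity, we may assume that each $h^{(l)}=\sum_{j\ge3}c_{lj}H_j/\sqrt{j!}$ is a polynomial. Put $c_j=(\sum_lc_{lj}^2)^{1/2}$ and
\[
\mu_{2k}=\E U_1^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{2i+d}.
\]
The matrix $(\E U_l^jU_{l'}^j)_{l,l'}$ has norm $\nu_j=\mu_{2j}$ if $j$ is odd, and $\nu_j=\mu_{2j}+(d-1)\E U_1^jU_2^j$ if $j$ is even. Since $\widehat h(rU)=\ee^{-r^2/2}\sum_j(\ii r)^j\sum_lc_{lj}U_l^j/\sqrt{j!}$, Minkowski's inequality gives
\begin{equation}\label{mink}
\ee^{r^2}\,\E|\widehat h(rU)|^2\le\Big(\sum_{j\text{ even}}c_jr^j\sqrt{\nu_j/j!}\Big)^2+\Big(\sum_{j\text{ odd}}c_jr^j\sqrt{\nu_j/j!}\Big)^2 .
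\end{equation}

We compare $h$ with another function of the same norm. Let $y_j(x)=\E H_j(U^\top x)$ for even $j$, and $y_j(x)=\E[U_1H_j(U^\top x)]$ for odd $j$. For unit vectors $u$ and $u'$ we have $\langle H_j(u^\top\cdot),H_k(u'^\top\cdot)\rangle=\delta_{jk}\,j!\,(u^\top u')^j$. Hence the $y_j$ are orthogonal, and
\begin{align*}
\|y_j\|^2&=j!\,\mu_j,&\widehat y_j(t)&=\ii^j\mu_j|t|^j\ee^{-|t|^2/2}&&(j\text{ even}),\\
\|y_j\|^2&=j!\,\mu_{j+1}/d,&\widehat y_j(t)&=\ii^j\mu_{j+1}t_1|t|^{j-1}\ee^{-|t|^2/2}&&(j\text{ odd}).
\end{align*}
Put $g=\sum_j(-1)^{\lfloor j/2\rfloor}c_jy_j/\|y_j\|$. Then $\|g\|=\|h\|$, and $\ee^{r^2}\E|\widehat g(rU)|^2$ equals the right-hand side of \eqref{mink} with $\nu_j$ replaced by $\mu_{2k}$, where $k=\lceil j/2\rceil\ge2$. As $b_w(g)\le\lambda(w)\|h\|^2$, it suffices to show that $\nu_j\le5\mu_{2k}/(d+4)$.

For $j=2k-1$,
\[
\frac{\mu_{2k}}{\nu_j}=\frac{\mu_{2k}}{\mu_{4k-2}}=\prod_{i=k}^{2k-2}\Big(1+\frac{d-1}{2i+1}\Big)\ge1+(d-1)\frac{k-1}{4k-3}\ge\frac{d+4}5 .
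\]
For $j=2k$,
\[
\E U_1^jU_2^j=\frac{1\cdot3\cdots(2k-1)}{(2k+1)(2k+3)\cdots(4k-1)}\,\mu_{4k}\le\frac{\mu_{4k}}{4k-1}.
\]
Thus $\nu_{2k}\le\mu_{4k}(4k-2+d)/(4k-1)=\mu_{4k-2}=\nu_{2k-1}$, and the bound follows.

For sharpness, let $w$ be the point mass $\delta_r$, and let $r\downarrow0$. Uniformly on the unit ball of $\mathcal H_d$, $r^{-6}b_{\delta_r}(y)$ converges to $\E\langle y,H_3(U^\top\cdot)\rangle^2/36$. The non-zero eigenvalues of this form are those of the kernel $(u^\top u')^3/6$ on the sphere. They are $\mu_4/6=1/(2d(d+2))$ on spherical harmonics of degree one, and the smaller value $1/(d(d+2)(d+4))$ on those of degree three. So $\lambda(\delta_r)\sim r^6\mu_4/6$. For $h(x)=H_3(x_1)$ we have $b_{\delta_r}(h)/\|h\|^2\sim r^6\mu_6/6$, and $\mu_6/\mu_4=5/(d+4)$.
\end{proof}

\section{Alternatives}\label{sec:alt}
We return to $d=1$ and ask how much can be gained over the Gaussian weights at particular alternatives. Parts (a) and (b) below cover three of the six alternatives of \cite{EH,MNO}.

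\begin{proposition}\label{prop:alt}
\leavevmode
\begin{itemize}
\item[(a)] For the first Ley--Paindaveine alternative, which has score $h=\Pi(2\Phi-1)$, the proper weight
\[
w(t)=\Big(t\int_0^t(\ee^{s^2/4}-1)\,\dd s\Big)^{-1}
\]
has efficiency one.
\item[(b)] For contamination with {\rm N}$(\mu,1)$, $\mu\neq0$,
\[
\sup_we(w,h)=\frac{\mu^6/6}{\ee^{\mu^2}-1-\mu^2-\mu^4/2}.
\]
\item[(c)] If $h$ is a multiple of $H_4$, as for Student's distribution with $1/\vartheta$ degrees of freedom, then
\[
\sup_we(w,h)=e^*:=\max_{u>0}\frac{u^4}{24(\sinh u-u)}\approx0.483 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $h=g_m$ for $m(\dd t)=2\ee^{-t^2/2}\dd t/(\pi t)$. As in the proof of Theorem \ref{thm:KS}, the derivative of $\ee^{t^2/2}\Sn g_m(t)$ is $(\ee^{t^2/4}-1)/\sqrt\pi$. So $w$ is a multiple of $w_m$, and Lemma \ref{lem:eig}(c) applies.

For (b) and (c) we use two facts. If $|\widehat h|\le|\widehat g|$, then $e(w,h)\le\|g\|^2/\|h\|^2$ for every $w$. Also, $\lambda(\delta_t)=K_-(t,t)$ by \eqref{order}.

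(b) Here $h=\sum_{k\ge3}\mu^kH_k/k!$, and $\|h\|^2$ is the denominator in the statement. By Taylor's formula,
\[
|\widehat h(t)|=\ee^{-t^2/2}\big|\ee^{\ii\mu t}-1-\ii\mu t+\tfrac12\mu^2t^2\big|\le\tfrac16|\mu t|^3\ee^{-t^2/2}.
\]
We may therefore take $g=\mu^3H_3/6$, for which $\|g\|^2=\mu^6/6$. Conversely, $|\widehat h(t)|^2/K_-(t,t)\to\mu^6/6$ as $t\downarrow0$.

(c) Let $h=H_4$, and let the maximum be attained at $u=t_0^2$; numerically, $t_0\approx1.79$. Then $e(\delta_{t_0},h)=e^*$. Put $g=24e^*t_0^{-4}\ee^{t_0^2/2}\sigma_{t_0}$. The inequality $(tt_0)^4\le24e^*(\sinh(tt_0)-tt_0)$ says that $|\widehat h|\le|\widehat g|$, and $\|g\|^2=24e^*=e^*\|h\|^2$.
\end{proof}

By Proposition \ref{prop:exact}, the test in (a) is locally Bahadur optimal in the exact sense. For $\mu=1$ and $\mu=0.5$, the suprema in (b) are $0.764$ and $0.938$, while the largest entries in Table 2 of \cite{EH} are $0.760$ and $0.945$. The last entry exceeds the bound. It rests on the simulated eigenvalue $0.00040$ for $\beta=0.25$, which was later computed to be $0.000407$ in \cite{EH2}; the corresponding efficiency in \cite{MMO} is $0.929$. Gaussian weights are thus nearly best possible at these three alternatives. Against Student's distributions, on the other hand, no weight reaches half the local efficiency of the likelihood ratio test.

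\end{document}
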